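# A tight factor of three for randomization in the Minimax Regret Uncapacitated Lot Sizing Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Minimax Regret Uncapacitated Lot Sizing (MRULS) model, setup costs, unit production costs and demands lie in intervals. The setups are fixed in advance, and each demand is served from the latest setup. We determine how far the optimal regret can be lowered by drawing the plan at random, when the scenario does not depend on the draw. The worst-case expected regret is always at least one third of the deterministic optimum. The factor 3 is best possible, even with known setup costs. If the unit costs or the demands are known, the best factor is 2, and a linear program of polynomial size finds an optimal randomized plan. If all three types of data are uncertain, computing the optimal expected regret is NP-hard.

*Keywords:* robust optimization, minimax regret, lot sizing, randomization, production cost and demand uncertainties

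## 1. Introduction

The Uncapacitated Lot Sizing (ULS) model [1] has periods $1,\dots,n$. Period $i$ has a demand $d_i>0$, a setup cost $f_i\ge0$, a unit production cost $p_i\ge0$ and a unit holding cost $h_i\ge0$. A *plan* is a setup vector $\mathbf y\in\{0,1\}^n$ with $y_1=1$. It serves the demand of period $t$ from period $m_t(\mathbf y)=\max\{i\le t:y_i=1\}$. With $\mathbf u=(\mathbf f,\mathbf p,\mathbf d)$ and $h_{ij}=\sum_{k=i}^jh_k$, its cost is

$$C(\mathbf y,\mathbf u)=\sum_{i=1}^n f_iy_i+\sum_{t=1}^n d_t\,\big(p_{m_t(\mathbf y)}+h_{m_t(\mathbf y),t-1}\big).$$

By the Zero Inventory Ordering property, the cheapest plan solves the ULS model.

Zhang [2] studied the minimax regret version with interval demands. Li and Romero Morales [3] let $\mathbf f$ and $\mathbf p$ lie in intervals as well. Both papers propose dynamic programs for finding a single plan of smallest worst-case regret $R^\star$. We ask how far $R^\star$ can be improved by a random choice of plan, and write $\rho^\star$ for the smallest worst-case expected regret. Our proofs do not rely on either dynamic program.

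The closest work is that of Mastin, Jaillet and Chin [4] on 0–1 problems with a linear objective and interval coefficients. They show that $R^\star\le2\rho^\star$, and that $\rho^\star$ is computable in polynomial time whenever the nominal problem is polynomially solvable. Their bound strengthens the midpoint guarantee of Kasperski and Zieliński [5], see also [6]. By the minimax theorem, $\rho^\star$ is also the best lower bound on $R^\star$ obtainable from a distribution over scenarios. Bounds of this type are developed in [7, 8].

The model of [3] lies outside this theory, because an uncertain unit cost multiplies an uncertain demand. We show that both conclusions of [4] fail for it, the second unless P = NP. Holding costs are known throughout.

| Uncertain data | Supremum of $R^\star/\rho^\star$ | Computing $\rho^\star$ |
|---|---|---|
| $\mathbf f,\mathbf p$ or $\mathbf f,\mathbf d$ | 2 | polynomial |
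| $\mathbf f,\mathbf p,\mathbf d$ | 3 | NP-hard |

The second row, proved in Sections 3 and 4, is our main contribution. Hardness was previously known for general convex uncertainty sets [4] and for general linear programs with interval costs [9]. The first row, proved in Section 5, adapts the arguments of [4, 6].

## 2. Formulation and general results

Let $\mathcal U$ be the box of scenarios with $f_i\in[\underline f_i,\overline f_i]$, $p_i\in[\underline p_i,\overline p_i]$ and $d_i\in[\underline d_i,\overline d_i]$. A *lottery* $\mu$ is a probability distribution over plans, and $C(\mu,\mathbf u)$ is its expected cost. Its regret is

$$R(\mu)=\max_{\mathbf u\in\mathcal U}\ \max_{\mathbf z}\ [C(\mu,\mathbf u)-C(\mathbf z,\mathbf u)],$$

where $\mathbf z$ ranges over all plans. A single plan is a special lottery, and

$$R^\star=\min_{\mathbf y}R(\mathbf y),\qquad \rho^\star=\min_\mu R(\mu).$$

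Adding a common constant to all unit costs changes no regret. We may therefore use negative unit costs in constructions. Both optima are continuous in the data, so an example with zero demands can be perturbed to one with positive demands.

The *lot* of period $i$ is $L_i(\mathbf y)=\{t:m_t(\mathbf y)=i\}$. Its size is $x_i(\mathbf y,\mathbf d)=\sum_{t\in L_i(\mathbf y)}d_t$, with expectation $x_i(\mu,\mathbf d)$. For a fixed lottery $\mu$, let

$$g_{\mathbf y}(\mathbf u)=C(\mathbf y,\mathbf u)-C(\mu,\mathbf u).$$

For every $\mathbf u\in\mathcal U$,

$$\mathbb E_{\mathbf y\sim\mu}\,g_{\mathbf y}(\mathbf u)=0\qquad\text{and}\qquad g_{\mathbf y}(\mathbf u)\ge-R(\mu)\ \text{ for all }\mathbf y.\tag{1}$$

The first lemma is the reflection argument behind the midpoint guarantee [5, 6].

**Lemma 2.1.** *Let $\mathcal V\subseteq\mathcal U$ be a box on which the cost of every plan is affine. Then $\mathbb E_{\mathbf y\sim\mu}\max_{\mathbf u\in\mathcal V}g_{\mathbf y}(\mathbf u)\le R(\mu)$.*

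*Proof.* Let $\mathbf u^0$ be the center of $\mathcal V$. For $\mathbf u\in\mathcal V$, (1) gives

$$g_{\mathbf y}(\mathbf u)=2g_{\mathbf y}(\mathbf u^0)-g_{\mathbf y}(2\mathbf u^0-\mathbf u)\le2g_{\mathbf y}(\mathbf u^0)+R(\mu).$$

Maximize over $\mathbf u$ and take expectations. □

The second lemma breaks the ties in Lemmas 2.1 and 2.2 of [3] in a particular way.

**Lemma 2.2.** *Every plan $\mathbf y$ has a worst-case scenario in which $p_i<\overline p_i$ implies $d_t=\overline d_t$ for all $t\in L_i(\mathbf y)$.*

*Proof.* Let $(\mathbf u,\mathbf z)$ maximize $C(\mathbf y,\mathbf u)-C(\mathbf z,\mathbf u)$. If $L_i(\mathbf z)\subseteq L_i(\mathbf y)$, the coefficient of $p_i$ is nonnegative, and we raise $p_i$ to $\overline p_i$. If $m_t(\mathbf y)=m_t(\mathbf z)$, the coefficient of $d_t$ is zero, and we raise $d_t$ to $\overline d_t$. The pair remains a maximizer.

The lots $L_i(\mathbf y)$ and $L_i(\mathbf z)$ are nested, since each is empty or an interval starting at $i$. Thus $p_i<\overline p_i$ implies $L_i(\mathbf y)\subseteq L_i(\mathbf z)$. In that case every demand in $L_i(\mathbf y)$ has been raised. □

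## 3. The value of randomization

For costs that are affine in each of two groups of parameters, the ratio $R^\star/\rho^\star$ can in general be 4. For example, take four decisions with costs $(1\pm s)(1\pm t)/4$, where $s,t\in[-1,1]$. Each has regret 1, while their uniform mixture has regret $1/4$. In this section we show that the exact constant for lot sizing is 3.

### 3.1. The lower bound on the expected regret

**Theorem 3.1.** *Every lottery $\mu$ satisfies $\mathbb E_{\mathbf y\sim\mu}R(\mathbf y)\le3R(\mu)$. In particular, $\rho^\star\ge R^\star/3$.*

*Proof.* Fix a plan $\mathbf y$, and let $(\mathbf f,\mathbf p,\mathbf d)$ be the scenario of Lemma 2.2. The regret of $\mu$ in this scenario is at most $R(\mu)$, so

$$R(\mathbf y)\le R(\mu)+g_{\mathbf y}(\mathbf f,\mathbf p,\mathbf d).\tag{2}$$

Expanding the costs gives

$$
\begin{aligned}
&g_{\mathbf y}(\overline{\mathbf f},\overline{\mathbf p},\mathbf d)+g_{\mathbf y}(\mathbf f,\mathbf p,\overline{\mathbf d})-g_{\mathbf y}(\overline{\mathbf f},\overline{\mathbf p},\overline{\mathbf d})-g_{\mathbf y}(\mathbf f,\mathbf p,\mathbf d)\\
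&\qquad=\sum_{i=1}^n(\overline p_i-p_i)\big[x_i(\mu,\overline{\mathbf d}-\mathbf d)-x_i(\mathbf y,\overline{\mathbf d}-\mathbf d)\big].
\end{aligned}
$$

By Lemma 2.2, $(\overline p_i-p_i)\,x_i(\mathbf y,\overline{\mathbf d}-\mathbf d)=0$ for every $i$. Hence the right-hand side is nonnegative, and (2) yields

$$R(\mathbf y)\le R(\mu)+\max_{\mathbf d'}g_{\mathbf y}(\overline{\mathbf f},\overline{\mathbf p},\mathbf d')+\max_{\mathbf f',\mathbf p'}g_{\mathbf y}(\mathbf f',\mathbf p',\overline{\mathbf d})-g_{\mathbf y}(\overline{\mathbf f},\overline{\mathbf p},\overline{\mathbf d}).$$

Take expectations over $\mathbf y\sim\mu$. Each maximum contributes at most $R(\mu)$ by Lemma 2.1, and the last term contributes zero by (1). □

The midpoint plan used in [4, 5] cannot give this bound. Consider three periods with $\mathbf h=\mathbf 0$ and with $(f_i,p_i,d_i)$ given by

$$(0,[0,2],0),\qquad(1+\varepsilon,0,0),\qquad([0,4],0,[0,2]).$$

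For $\varepsilon>0$, the unique optimal plan at the midpoint is $(1,0,0)$. It has regret 4, whereas $(1,1,0)$ has regret $1+\varepsilon$.

### 3.2. A family of instances

**Theorem 3.2.** *For every integer $K\ge5$ there is an instance with $(K+1)^2+1$ periods and known setup costs in which $R^\star>(3-15/K)\rho^\star$.*

The instance forces every reasonable plan to cycle through $K$ production options, one per block of periods. Two options expose the plan to a regret of about 1 each, and every other option to about $1/K$. A single plan accumulates all these losses, for a total of about 3. Within one block, however, the three kinds of loss occur in different scenarios. A random rotation of the cycle therefore loses only about $1/K$ per block.

Let $\theta=1/K$ and $\eta=\theta^3$. For real $r$ and $e\in\{0,\dots,K-1\}$, define

$$\gamma(r)=\max_{e'\in\{0,\dots,K-1\}}\Big(-e'r-\tfrac{\eta}{2}e'^2\Big),\qquad \pi(r,e)=\gamma(r)+er+\tfrac\eta2e^2.$$

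The maximizer in $\gamma(r)$ is

$$0\ \text{ if } r\ge0,\qquad j\ \text{ if } r=-j\eta,\ j\in\{1,\dots,K-2\},\qquad K-1\ \text{ if } r\le-\theta.\tag{3}$$

Indeed, $\pi(r,e)-\pi(r,e-1)=r+\eta(e-\frac12)$. The same identity shows that, in all three cases, $\pi(r,e)\ge\eta/2$ whenever $e$ is not the maximizer. In particular, $\gamma(r)=0$ in the first case, and $\gamma(r)=\pi(r,0)\ge\eta/2$ in the other two.

We use three large constants $D$, $\Lambda$ and $H$, to be chosen in this order. Put $D_1=D_{K+2}=0$ and $D_k=D$ for $2\le k\le K+1$. The first period has $f=p=d=0$ and holding cost $H$. It is followed by blocks $k=1,\dots,K+1$, where block $k$ consists of periods $(k,0),\dots,(k,K)$ with the following data.

| Period $(k,e)$ | Unit cost | Demand | Holding cost |
|---|---|---|---|
| $0\le e\le K-3$ | $q_e=-(e+1)\eta$ | $D_k$ | 0 |
| $e=K-2$ | $q_{K-2}=-1$ | $D_k$ | 0 |
| $e=K-1$ | $s_k\in[0,1]$ | $\theta$ | 0 |
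| $e=K$ | in $[-\theta,0]$ | $\delta_k\in[0,1]$ | $H$ |

We call $(k,0),\dots,(k,K-1)$ the *options* of block $k$, and $(k,K)$ its *final period*. Set $q_{K-1}=0$. Set $b_{K-2}=1+\theta$, and $b_e=0$ for all other $e$. Option $(k,e)$ has setup cost

$$\Lambda+(K-1-e)D_k(H-q_e)+\tfrac\eta2e^2D_k+D_{k+1}\gamma(q_e)+b_e.\tag{4}$$

Each final period has setup cost $D\gamma(-\theta)$. All setup costs are known and nonnegative.

### 3.3. Regular plans

A scenario is *basic* if every final period has unit cost $-\theta$. A plan is *regular* if it satisfies three conditions:

- It opens exactly one option $e_k$ in each block $k$.
- It opens the final period of block $k$ only if $k\le K$ and $e_k=e_{k+1}=K-1$.
- If $k\le K$ and it does not open that final period, then $e_{k+1}=e_k+1\pmod K$.

**Lemma 3.3.** *For all sufficiently large $D$, the constants $\Lambda$ and $H$ can be chosen so that the following holds in every basic scenario. Every plan that is not regular costs at least 3 more than every regular plan. A regular plan costs $C_0+\sum_kc_k$, where $C_0$ is a constant and*

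$$
c_k=\begin{cases}
\text{(a)}\quad q_{e_k}(\theta+\delta_k)\in[-2\theta^2,0]&\text{if } e_k\le K-3,\\
\text{(b)}\quad 1-\delta_k&\text{if } e_k=K-2,\\
\text{(c)}\quad s_k(\theta+\delta_k)&\text{if } e_k=K-1\text{ and }(k,K)\text{ is not opened},\\
\text{(d)}\quad \theta(s_k-\delta_k)&\text{if } e_k=K-1\text{ and }(k,K)\text{ is opened}.
\end{cases}
$$

*Proof.* Consider first the coefficient of $H$ in the cost of a plan. Suppose that the first option opened in block $k$ is $e$. The $eD_k$ units demanded earlier in the block each pay $H$ at least once, and (4) contributes $(K-1-e)D_k$. So the block contributes at least $(K-1)D_k$. If no option is opened, it contributes at least $(K-1)D_k+\theta$. If every block has exactly one open option, each contributes exactly $(K-1)D_k$.

The coefficient of $\Lambda$ is the number of open options. All other terms are bounded in terms of $K$ and $D$. Given $D$, we can therefore choose $\Lambda$, and then $H$, so that every plan with exactly one option per block is cheaper by at least 3 than every other plan.

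Now take a plan with one option per block. Let $O$ be the set of blocks whose final period it opens, and let $r_k$ be the unit cost of its last setup in block $k$. The demands of size $D_{k+1}$ in block $k+1$ have production cost

$$e_{k+1}D_{k+1}r_k+(K-1-e_{k+1})D_{k+1}q_{e_{k+1}}.$$

The second term cancels against (4). With $C_0=(K+1)\Lambda+K(K-1)DH$, the plan costs

$$C_0+D\Big[\sum_{k=1}^K\pi(r_k,e_{k+1})+\sum_{k\in O,\,k\le K}\gamma(q_{e_k})+\gamma(-\theta)\mathbb 1_{K+1\in O}\Big]+\sum_{k=1}^{K+1}c_k.$$

Here $c_k$ is $b_{e_k}$ plus the production cost of the demands $\theta$ and $\delta_k$, so $|c_k|\le4$.

By (3), the bracket is zero for a regular plan and at least $\eta/2$ otherwise. A sufficiently large $D$ proves the first claim. Evaluating $c_k$ gives (a)–(d). □

### 3.4. Proof of Theorem 3.2

Exactly $K$ regular plans open no final period, one for each value of $e_1$. We call them *cyclic*.

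*The lottery.* Let $\mu$ be uniform on the cyclic plans. It never produces in a final period, so it has a basic worst-case scenario. By Lemma 3.3, we need only compare it with regular plans.

Under $\mu$, each $e_k$ is uniform. Hence

$$\mathbb E\,c_k\le\theta(1-\delta_k+s_k\delta_k)+\theta^2\le\theta+\theta^2.$$

Costs (a)–(c) are at least $-2\theta^2$, so $\mathbb E\,c_k$ exceeds each of them by at most $\theta+3\theta^2$. It exceeds cost (d) by at most

$$\theta\big(1-s_k(1-\delta_k)\big)+\theta^2\le\theta+\theta^2.$$

Summing over the $K+1$ blocks gives

$$\rho^\star\le(1+\theta)(1+3\theta).\tag{5}$$

*Single plans.* We distinguish three cases for a plan $\mathbf y$.

- Case I: $\mathbf y$ is not regular. Then $R(\mathbf y)\ge3$ by Lemma 3.3.

- Case II: $\mathbf y$ is regular and opens a final period. That period produces at least $(K-1)D$ units. Starting from a basic scenario, raise its unit cost to 0. This adds at least $\theta(K-1)D$ to the cost of $\mathbf y$ and nothing to the cost of a cyclic plan. For large $D$, we get $R(\mathbf y)\ge3$.

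- Case III: $\mathbf y$ is cyclic. Let $\mathbf z$ be the regular plan of type (d) in blocks $1,\dots,K$ and of type (c) in block $K+1$. Choose a basic scenario as follows.

| Block of $\mathbf y$ | Number of blocks | $(s_k,\delta_k)$ | $c_k(\mathbf y)-c_k(\mathbf z)$ |
|---|---|---|---|
| $k\le K$, type (a) | $K-2$ | $(0,1)$ | $\ge\theta-2\theta^2$ |
| $k\le K$, type (b) | 1 | $(0,0)$ | $1$ |
| $k\le K$, type (c) | 1 | $(1,1)$ | $1+\theta$ |
| $k=K+1$ | 1 | $(0,1)$ | $\ge-2\theta^2$ |

The differences add up to at least $3-\theta-2(K-1)\theta^2\ge3-3\theta$.

The three cases and (5) give

$$R^\star\ge3-3\theta>(3-15\theta)(1+\theta)(1+3\theta)\ge(3-15\theta)\rho^\star.$$

Finally, add 1 to all unit costs and a sufficiently small positive number to all demands, keeping the setup and holding costs fixed. The strict inequality is preserved. □

## 4. The complexity of the randomized model

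**Theorem 4.1.** *When $\mathbf f$, $\mathbf p$ and $\mathbf d$ are uncertain, deciding whether $\rho^\star$ is at least a given rational number is NP-complete. This holds even if $\mathbf h=\mathbf 0$ and unit costs decrease over time in every scenario.*

We reduce from PARTITION [10]. Given positive integers $a_1,\dots,a_k$ with $k\ge2$ and sum $A$, it asks whether $\mathbf a\cdot\boldsymbol\sigma=0$ for some $\boldsymbol\sigma\in\{-1,1\}^k$. The products of unit costs and demands will generate the form $\sum_{j\le t}a_ja_t\sigma_j\sigma_t$, which is familiar from half-product minimization [11]. The main task is to ensure that no lottery can avoid this term. The symbols introduced below are local to this section.

### 4.1. The instance

Let

$$\theta=\frac1{8k},\qquad N=24k,\qquad\varepsilon=\frac1{4A^2N^k},\qquad\kappa=\frac{\theta\varepsilon^2}2,\qquad\Gamma=12k^2N^k,\qquad M=\frac{12\Gamma^2}\kappa.$$

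The periods are $Z_0,P_1,Z_1,\dots,P_k,Z_k$, in this order, and $\mathbf h=\mathbf 0$. We write $x\pm r$ for the interval $[x-r,x+r]$.

| Period | Setup cost | Unit cost | Demand |
|---|---|---|---|
| $Z_0$ | 0 | $v_0=0$ | 1 |
| $P_j$ | $F_j\pm G_j$ | $-N^j\pm\varepsilon a_j$ | $1\pm\varepsilon a_j$ |
| $Z_j$, $j\ge1$ | $[0,M]$ | $v_j=-N^j-1$ | 1 |

Let $T_j=2(k-j+1)$ be the total midpoint demand from $P_j$ onwards. We set

$$
\begin{aligned}
F_j&=N^jT_j, & B_j&=(N^j+\varepsilon a_j)(1+\varepsilon a_j)+v_{j-1}(1-\varepsilon a_j),\\
E_j&=\varepsilon a_j\Big(T_j+\sum_{i=1}^jN^i\Big), & G_j&=\frac{F_j-B_j+2\theta E_j}{1-2\theta}.
\end{aligned}
$$

Since $\varepsilon A\le1/(4N^k)$, we have $0\le E_j\le1$ and

$$N^j/2+1\le N^j-2N^{j-1}\le B_j\le N^j+1.$$

It follows that $G_j\ge F_j-B_j\ge4$. Moreover, $2\theta(F_j+E_j)\le N^j/2+1\le B_j$, which gives $G_j\le F_j$. Thus all setup costs are nonnegative.

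Unit costs decrease over time in every scenario, and all numbers have polynomial encoding length. If every $Z_j$ has setup cost zero, then $|C(\mathbf y,\mathbf u)|\le\Gamma$ for every plan.

For $J\subseteq\{1,\dots,k\}$, let $\mathbf y^J$ open $Z_0$ and the periods $P_j$ with $j\in J$. The plan $\mathbf y^\emptyset$ always costs zero. Let $\mu_0$ give probability $\theta$ to each $\mathbf y^{\{j\}}$ and the remaining probability to $\mathbf y^\emptyset$.

For $\boldsymbol\sigma\in\{-1,1\}^k$, let $\mathbf z^\sigma$ open every $Z_j$ and those $P_j$ with $\sigma_j=1$. In the scenario $\mathbf u^\sigma$, every $Z_j$ has setup cost zero, and $P_j$ has setup cost, unit cost and demand

$$F_j-\sigma_jG_j,\qquad -N^j-\sigma_j\varepsilon a_j,\qquad 1+\sigma_j\varepsilon a_j.$$

### 4.2. Regret of a lottery

**Lemma 4.2.** *There is a number $W$, computable in polynomial time, such that for all $\boldsymbol\sigma$,*

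$$C(\mu_0,\mathbf u^\sigma)-C(\mathbf z^\sigma,\mathbf u^\sigma)=W-\kappa(\mathbf a\cdot\boldsymbol\sigma)^2.\tag{6}$$

*Moreover, $R(\mu_0)$ is the maximum of (6) over $\boldsymbol\sigma$.*

*Proof.* Under $\mathbf z^\sigma$, period $P_j$ accounts for the cost $F_j-G_j-(N^j+\varepsilon a_j)(1+\varepsilon a_j)$ if $\sigma_j=1$, and for $v_{j-1}(1-\varepsilon a_j)$ otherwise. Thus $C(\mathbf z^\sigma,\mathbf u^\sigma)$ is a constant plus $\frac12\sum_j\sigma_j(F_j-G_j-B_j)$. Also,

$$
\begin{aligned}
C(\mu_0,\mathbf u^\sigma)&=\theta\sum_j\Big[F_j-\sigma_jG_j-(N^j+\sigma_j\varepsilon a_j)\Big(T_j+\varepsilon\sum_{t\ge j}a_t\sigma_t\Big)\Big]\\
&=-\theta\sum_j\sigma_j(G_j+E_j)-\kappa\Big[(\mathbf a\cdot\boldsymbol\sigma)^2+\sum_ja_j^2\Big].
\end{aligned}
$$

The linear terms cancel in the difference by the definition of $G_j$. This proves (6), and evaluating it at any $\boldsymbol\sigma$ gives $W$.

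The lottery $\mu_0$ opens no $Z_j$ with $j\ge1$, so these setup costs can be taken to be zero in a worst case. Since unit costs decrease, some plan that is optimal in hindsight then opens every $Z_j$. It therefore equals some $\mathbf z^\sigma$.

Fix $\boldsymbol\sigma$ and consider the partial derivatives of $C(\mu_0,\mathbf u)-C(\mathbf z^\sigma,\mathbf u)$ with respect to the data of $P_j$. Their signs are constant on $\mathcal U$:

- For the setup cost, the derivative is $\theta-\mathbb 1_{\sigma_j=1}$. Its sign is $-\sigma_j$.
- For the unit cost, it is $\theta$ times the demand from $P_j$ onwards, minus $\mathbb 1_{\sigma_j=1}d_{P_j}$. Its sign is $-\sigma_j$, because $\theta(2k+1)<3/4\le d_{P_j}$.
- For the demand, it is $\theta\sum_{i\le j}p_{P_i}-p_{P_j}>0$ if $\sigma_j=1$. If $\sigma_j=-1$, it is $\theta\sum_{i\le j}p_{P_i}-v_{j-1}\le-\theta(N^j-1)+2N^{j-1}<0$, because $\theta N=3$.

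Hence $\mathbf u^\sigma$ is a worst scenario against $\mathbf z^\sigma$. □

**Lemma 4.3.** *Suppose that a partition exists. Every lottery $\mu$ over the plans $\mathbf y^J$ satisfies*

$$\max_{\boldsymbol\sigma}\,[C(\mu,\mathbf u^\sigma)-C(\mathbf z^\sigma,\mathbf u^\sigma)]\ge W-\kappa/4.$$

*Proof.* Put $\tau=\varepsilon^2A^2\le1/2$. Expanding around the midpoint data gives

$$C(\mathbf y^J,\mathbf u^\sigma)=c_J+\sum_j\sigma_j\big(\ell_{jJ}-G_j\mathbb 1_{j\in J}\big)+\omega_J(\boldsymbol\sigma).$$

Here $c_J$ is the midpoint cost. The $\ell_{jJ}$ collect the first-order changes in production cost, and $\omega_J$ collects the products of two deviations. They satisfy

$$\sum_j|\ell_{jJ}|\le\varepsilon A(2k+N^k)\le1,\qquad|\omega_J(\boldsymbol\sigma)|\le\tau.$$

We have $c_J=0$ for $|J|\le1$. Appending $j$ to a set with largest element $i<j$ raises the midpoint cost by $F_j-(N^j-N^i)T_j=N^iT_j$. Hence $c_J\ge N$ for $|J|\ge2$.

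Let $b=\Pr_\mu(|J|\ge2)$, $\xi_j=\Pr_\mu(j\in J)-\theta$ and $\Delta=\sum_J|\mu(\mathbf y^J)-\mu_0(\mathbf y^J)|$. The term of $\Delta$ for $\{j\}$ is at most $|\xi_j|+b$. The term for $\emptyset$ is at most the sum of all the others. Therefore

$$\Delta\le2\sum_j|\xi_j|+2(k+1)b.\tag{7}$$

Averaging the expansion under the two lotteries, we obtain

$$C(\mu,\mathbf u^\sigma)-C(\mu_0,\mathbf u^\sigma)\ge Nb+\boldsymbol\beta\cdot\boldsymbol\sigma-\tau\Delta,\tag{8}$$

where $\boldsymbol\beta$ does not depend on $\boldsymbol\sigma$ and $\sum_j|\beta_j|\ge4\sum_j|\xi_j|-\Delta$. Since $N\ge4(k+1)$, (7) gives $Nb+\sum_j|\beta_j|\ge\Delta$. We now add (6) and (8).

- If $\Delta\ge\tau$, choose $\boldsymbol\sigma$ with $\boldsymbol\beta\cdot\boldsymbol\sigma=\sum_j|\beta_j|$. The sum is at least $W-\kappa A^2+(1-\tau)\Delta\ge W$, because $\kappa A^2\le\tau/2$.
- If $\Delta<\tau$, choose a partition $\boldsymbol\sigma$, negating it if necessary so that $\boldsymbol\beta\cdot\boldsymbol\sigma\ge0$. The sum is at least $W-\tau^2$, and $\tau^2=\varepsilon^2/(16N^{2k})\le\kappa/4$. □

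### 4.3. Proof of Theorem 4.1

If there is no partition, Lemma 4.2 gives $\rho^\star\le W-\kappa$.

Suppose that there is a partition. Let $\mu$ be an optimal lottery, and let $\zeta$ be the probability that it opens some $Z_j$ with $j\ge1$. Setting all these setup costs to $M$ and comparing with $\mathbf y^\emptyset$ gives

$$\zeta M-\Gamma\le\rho^\star\le R(\mu_0)\le2\Gamma.$$

Move this probability $\zeta$ to $\mathbf y^\emptyset$. The expected cost in each $\mathbf u^\sigma$ changes by at most $\zeta\Gamma\le3\Gamma^2/M=\kappa/4$. Lemma 4.3 applies to the new lottery, so $\rho^\star\ge W-\kappa/2$. Thus a partition exists if and only if $\rho^\star\ge W-\kappa/2$.

It remains to prove membership in NP. Represent a plan by a path from $1$ to $n+1$, with an arc $(i,j)$ for each lot $\{i,\dots,j-1\}$. Every lottery induces a unit flow $\boldsymbol\lambda$, every unit flow arises in this way, and the expected cost is linear in $\boldsymbol\lambda$.

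Cost differences are affine in each coordinate of $\mathbf u$, so only the vertices of $\mathcal U$ matter. Hence $\rho^\star$ is the minimum of $r$ over unit flows $\boldsymbol\lambda$ subject to

$$r\ge C(\boldsymbol\lambda,\mathbf u)-C(\mathbf z,\mathbf u)\quad\text{for all plans }\mathbf z\text{ and all vertices }\mathbf u.$$

This linear program has $O(n^2)$ variables. Some $O(n^2)$ of these inequalities, together with the flow constraints, already give the same optimum. They form a certificate that can be checked in polynomial time. □

## 5. Single type uncertainty

Both effects above disappear if unit costs and demands are not uncertain together. Setup costs may be uncertain throughout this section.

**Proposition 5.1.** *If $\mathbf p$ or $\mathbf d$ is known, then $R^\star\le2\rho^\star$. Equality occurs with demand uncertainty alone and with cost uncertainty alone.*

*Proof.* All costs are now affine on $\mathcal U$. As in (2), $R(\mathbf y)\le R(\mu)+\max_{\mathbf u}g_{\mathbf y}(\mathbf u)$, so Lemma 2.1 gives the bound.

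For equality, take $n=2$, $\mathbf h=\mathbf 0$, $\mathbf p=(1,0)$, $f_1=0$ and $d_1=1$. Let either $f_2=2$ and $d_2\in[1,3]$, or $d_2=2$ and $f_2\in[1,3]$. Both plans have regret 1, and their uniform mixture has regret $1/2$. □

**Proposition 5.2.** *If $\mathbf p$ or $\mathbf d$ is known, then $\rho^\star$ and an optimal lottery can be obtained from a linear program of polynomial size.*

*Proof.* For a unit flow $\boldsymbol\lambda$, let $w_{st}=\sum_{j>t}\lambda_{sj}$ be the probability that period $s\le t$ serves period $t$. For a fixed plan $\mathbf z$, the maximization over $\mathbf u$ separates by coordinates. Its value is the length of the path $\mathbf z$ under the arc lengths

$$\phi_{ij}(\boldsymbol\lambda)=\sum_{t=i}^{j-1}\Big[\max_{f_t}f_t(w_{tt}-\mathbb 1_{t=i})+\psi_{ijt}\Big].$$

If $\mathbf p$ is known, then

$$\psi_{ijt}=\max_{d_t}\ d_t\Big(\sum_{s\le t}w_{st}(p_s+h_{s,t-1})-p_i-h_{i,t-1}\Big).$$

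If $\mathbf d$ is known, then

$$\psi_{ijt}=\max_{p_t}\ p_t\Big(\sum_{r\ge t}w_{tr}d_r-\mathbb 1_{t=i}\sum_{r=i}^{j-1}d_r\Big)+d_t\Big(\sum_{s\le t}w_{st}h_{s,t-1}-h_{i,t-1}\Big).$$

The regret is therefore the length of a longest path. So $\rho^\star$ is the minimum of $\nu_{n+1}$ over unit flows $\boldsymbol\lambda$ and potentials $\boldsymbol\nu$ with $\nu_1=0$ and $\nu_j\ge\nu_i+\phi_{ij}(\boldsymbol\lambda)$ for $i<j$.

Each maximum above is the larger of two linear functions of $\boldsymbol\lambda$, and can be replaced by one variable and two inequalities. A path decomposition of an optimal flow gives the lottery. □

## 6. Conclusions

Randomization lowers the optimal regret of the MRULS model by a factor of at most 3, and no smaller constant is valid. The factor exceeds 2 only when unit costs and demands are both uncertain. When setup costs are uncertain as well, the optimal expected regret is NP-hard to compute.

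Our reduction uses large numbers and concerns the optimal value. It leaves open strong NP-hardness, the case of known setup costs, and the complexity of finding an optimal lottery without evaluating it. We also leave open the exact factor when holding costs are uncertain.
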